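# What Convex Duality Requires Beyond Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which axioms are needed to pass from linear programming duality to convex duality. The base system is $\mathsf{RCA}_0$, the data are continuous, and each theorem is stated for all finite dimensions and numbers of constraints. The Kuhn–Tucker theorem on $\mathbb R^n$ is equivalent to the disjunction "weak König's lemma or $\Sigma^0_2$ induction." So are the Hahn–Banach theorem and the separation theorem for open convex sets in $\mathbb R^n$. Without a constraint qualification, the existence of lexicographic multipliers on $\mathbb R^n$ is equivalent to the existence of all finite Turing jumps, as is facial reduction for closed convex sets. Each of these two theorems therefore implies the consistency of Peano arithmetic.

---

Consider continuous convex functions $f,g_1,\dots,g_k$ on a convex set $S$. Write $g=(g_1,\dots,g_k)$. The feasible set $T=\{x\in S\mid g(x)\le 0\}$ is always taken to be non-empty. The set $S$ is the closure of a given sequence $y_0,y_1,\dots$ in a separable Banach space. The main cases are $\mathbb R^n$ and the cubes $[-N,N]^n$, $N$ an integer.

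Duffin [8] proposed deriving convex duality from linear programming duality. Blair [3] did this in two steps. Linear programming gives multipliers valid on any finite subset of $S$, and compactness, when the multipliers are bounded, gives multipliers valid on all of $S$. We ask exactly what the second step requires, with and without a constraint qualification.

Reverse mathematics [17] makes the question precise. Its base system $\mathsf{RCA}_0$ allows computable constructions and induction for $\Sigma^0_1$ formulas, which say that a search halts. Four additions to it will occur.

* $\mathsf{WKL}$, weak König's lemma, is equivalent to the Heine–Borel theorem for countable covers of $[0,1]$ [17, IV.1.2].
* $\mathsf I\Sigma^0_2$ is induction for formulas $\exists m\,\forall l\,\theta$ with $\theta$ bounded. A universal formula makes it a single axiom.
* $\mathsf{ACA}_0$ says that every set $X$ has a Turing jump $X'$, the set of machines that halt with oracle $X$. Equivalently, all arithmetically defined sets exist. It implies the two axioms above and is conservative over Peano arithmetic.
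* $\mathsf{ACA}_0'$ says that the sequence $X,X',\dots,X^{(m)}$ exists for all $X$ and $m$. It is equivalent to the infinite Ramsey theorem for all exponents. It is strictly stronger than $\mathsf{ACA}_0$ and proves the consistency of Peano arithmetic [10, ch. 6; 14].

Blair's first step is provable in $\mathsf{RCA}_0$. The Kuhn–Tucker theorem and seven related results are equivalent to "$\mathsf{WKL}$ or $\mathsf I\Sigma^0_2$" (Theorem 2). Thus compactness suffices, induction on the dimension suffices, and one of the two must hold. When Slater's condition fails on $\mathbb R^n$, dualizing only the strictly satisfiable constraints is equivalent to $\mathsf{ACA}_0$ (Theorem 3). Dualizing all of them lexicographically is equivalent to $\mathsf{ACA}_0'$ (Theorem 4). The reason is that facial reduction of a computably given closed convex set in $\mathbb R^d$ takes, in the worst case, exactly $d-1$ jumps.

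The closest earlier results are for separable Banach spaces, where the Hahn–Banach theorem [7] and the separation of open convex sets [11] are equivalent to $\mathsf{WKL}$. Those reversals cannot work in finite dimensions, where a non-empty effectively closed convex set always has a computable point (see [12, 15]). The disjunction was found by Friedman, Simpson and Yu [9] for iterates of continuous maps, and by Belanger [1] in model theory. Simpson and Yokoyama [18] study tree principles that follow from either disjunct. We know of no earlier determination of the strength of the finite-dimensional theorems treated here.

Reals and continuous functions are coded as in [17]. A closed set is given by listing open balls that exhaust its complement. Every function in our examples is Lipschitz, so the coding of continuity plays no part in the reversals.

We use several routine facts about $\mathsf{RCA}_0$. Finitely many halting searches have a common time bound ("bounding"). A bounded $\Sigma^0_1$ set of integers exists [17, II.3.9]. Jensen's inequality holds, by $\Pi^0_1$ induction. The infimum and supremum of a Lipschitz function on a rational box exist and are computed uniformly from grids.

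**Lemma 1** ($\mathsf{RCA}_0$): A finite system $a_j\cdot x\ge b_j$ with real coefficients has a solution unless there are $\theta_j\ge0$ with $\sum\theta_ja_j=0$ and $\sum\theta_jb_j>0$.

**Proof:** Fourier–Motzkin elimination and back substitution produce $x$ or $\theta$ by rational operations and sign tests. Each test concerns an integer polynomial in the data, whose degree and coefficients are bounded by a primitive recursive function of the size of the system. Positivity and negativity are $\Sigma^0_1$, so the table of signs of these finitely many polynomials exists. Given the table, the elimination is a primitive recursive computation with formal expressions, and its usual verification needs only $\Pi^0_1$ induction. Q.E.D.

**Corollary** ($\mathsf{RCA}_0$; this is [3, thm. 1]): If $f\ge L$ on $T$ and $F\subset S$ is finite, then $f+\lambda\cdot g\ge L$ on $F$ for some $\lambda\ge0$.

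**Proof:** Otherwise Lemma 1 gives $\theta_y\ge0$, $y\in F$, with $\sum\theta_yg(y)\le0$ and $\sum\theta_y(L-f(y))>0$. Scale so that $\sum\theta_y=1$. Then $x=\sum\theta_yy$ lies in $T$ and $f(x)<L$. Q.E.D.

Our first theorem isolates the principle that leads from finite sets to $S$.

**Theorem 1:** The following are equivalent over $\mathsf{RCA}_0$.

(A) $\mathsf{WKL}$ or $\mathsf I\Sigma^0_2$.

(B) For all $n$, every Lipschitz convex function on a cube in $\mathbb R^n$ attains its infimum.

(C) For all $k$, if $J_{i,0}\supseteq J_{i,1}\supseteq\cdots$ $(1\le i\le k)$ is a double sequence of non-empty closed rational subintervals of $[0,1]$, then some $x\in\mathbb R^k$ has $x_i\in J_{i,s}$ for all $i,s$.

**Proof:** (A) implies (B). Under $\mathsf{WKL}$ this is the maximum principle [17, IV.2.2]. Under $\mathsf I\Sigma^0_2$ we formalize the known argument for computable points.

Let $p$ be the function, normalized so that $\inf p=0$. A *slice of rank $m$* is obtained from the cube by fixing $m$ coordinates at rational values. The assertion that $p$ has infimum $0$ on some slice of rank $m$ is $\Sigma^0_2$. It is true for $m=0$ and false for $m=n+1$. So for some $m$ there is a slice $Q$ of rank $m$ with infimum $0$, while every slice of rank $m+1$ has positive infimum.

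For each $t$, consider the finitely many slices obtained from $Q$ by fixing one more coordinate at a multiple of $2^{-t}$. By bounding, a search finds a positive rational $\delta_t\le2^{-t}$ below all their infima. We take $\delta_t$ decreasing. Another search finds a rational $x^t\in Q$ with $p(x^t)<\delta_t$. If $t'>t$, convexity gives $p<\delta_t$ on the segment from $x^t$ to $x^{t'}$, so the segment meets none of those slices. Its endpoints therefore differ by at most $2^{-t}$ in each coordinate. Hence $x^t$ converges, and $p$ vanishes at the limit.

(B) implies (C). Put
$$d_i(\mu)=\sum_{s\ge0}2^{-s-1}\operatorname{dist}(\mu,J_{i,s}).\tag{1}$$
This function is convex, 1-Lipschitz, and at most $2^{-s}$ on $J_{i,s}$. So $\sum_id_i(x_i)$ has infimum $0$ on $[-1,1]^k$, and a minimizer is the required point.

(C) implies (A). Suppose $\mathsf{WKL}$ fails. Then some sequence of rational open intervals covers $[0,1]$ and has no finite subcover. Let $O_s$ be the union of its first $s$ members. The set $[0,1]\setminus O_s$ cannot be finite, for bounding would then give a finite subcover. So we can compute a non-degenerate closed rational interval $E_s\subseteq[0,1]\setminus O_s$.

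Let $\varphi(i)$ be $\exists m\,\forall l\,\theta(i,m,l)$ with $\theta$ bounded. For each $i$ we define candidates $m_s$ and intervals $J_{i,s}$, starting from $m_0=0$ and $J_{i,0}=[0,1]$. Let $\pi_s$ be the increasing affine map taking $[0,1]$ onto $J_{i,s}$, and let $U_{i,s}=\pi_s(O_s)$. If $\theta(i,m_s,l)$ fails for some $l\le s$, we *restart* by setting
$$m_{s+1}=m_s+1,\qquad J_{i,s+1}=\pi_s(E_s).$$
Otherwise the candidate and the interval stay the same.

Fix $k$, and let (C) supply points $x_i$ for $0\le i\le k$. We claim that, for these $i$,
$$\varphi(i)\iff\exists s\ (x_i\in U_{i,s}).\tag{2}$$

If $\varphi(i)$ holds, $m_s$ never passes a witness, so by $\Sigma^0_1$ induction it is eventually constant. Then $\pi_s$ is eventually a fixed map $\pi$. The point $\pi^{-1}(x_i)$ of $[0,1]$ lies in $O_s$ for large $s$, so $x_i\in U_{i,s}$.

If $\varphi(i)$ fails, then for each $s$ there is a first restart at some stage $t\ge s$. We have $U_{i,s}\subseteq U_{i,t}$, and $x_i$ lies in $J_{i,t+1}$, which misses $U_{i,t}$. This proves (2).

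The right side of (2) is $\Sigma^0_1$, so induction holds for $\varphi$ up to $k$. Since $k$ is arbitrary, $\mathsf I\Sigma^0_2$ holds. Q.E.D.

**Corollary:** Assume (B) in dimension $n$. If every finite part of a sequence of inequalities $a_j\cdot x\ge b_j$ has a solution in one fixed cube of $\mathbb R^n$, the whole sequence has a solution.

**Proof:** Choose positive integers $M_j$ bounding both $\max(0,b_j-a_j\cdot x)$ on the cube and its Lipschitz constant. The function $\sum_j2^{-j}M_j^{-1}\max(0,b_j-a_j\cdot x)$ has infimum $0$. Take a minimizer. Q.E.D.

We can now classify the standard duality results. Statements (iii) and (v) are forms of Theorems 2 and 3 of [3], and we use the linear systems of that paper to prove (i), (iii) and (v).

**Theorem 2:** Over $\mathsf{RCA}_0$, each of the following, asserted for all $k$ and $n$, is equivalent to "$\mathsf{WKL}$ or $\mathsf I\Sigma^0_2$."

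(i) (Kuhn–Tucker) If $f\ge L$ on $T$ and some $y\in S$ has all $g_i(y)<0$, then $f+\lambda\cdot g\ge L$ on $S$ for some $\lambda\ge0$.

(ii) Under the hypotheses of (i), $f+\lambda\cdot g$ is bounded below on $S$ for some $\lambda\ge0$.

(iii) If $f+N\max(0,g_1,\dots,g_k)\ge L$ on $S$ for some $N\ge0$, then $f+\lambda\cdot g\ge L$ on $S$ for some $\lambda\ge0$.

(iv) If $S$ is a cube, the data are Lipschitz, $f\ge L$ on $T$ and $\epsilon>0$, then $f+\lambda\cdot g\ge L-\epsilon$ on $S$ for some $\lambda\ge0$.

(v) If $S=\mathbb R^n$, all $\lambda_i>0$ and $f+\lambda\cdot g\ge L$, there are affine $h_i\le g_i$ with $f+\sum\lambda_ih_i\ge L$.

(vi) Two disjoint non-empty open convex sets in $\mathbb R^n$ can be separated by a hyperplane.

(vii) (Hahn–Banach) Given a norm on $\mathbb R^n$, a linear functional that is bounded by the norm on the span of given vectors $v_1,\dots,v_m$ extends to $\mathbb R^n$ with the same bound.

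(viii) A Lipschitz convex-concave function $\Phi$ on a product of two cubes has a saddle point.

**Proof:** Assume (A), and hence (B). Whenever we write down a linear system, it is enough to show that its finite parts are solvable and that finitely many of its inequalities bound the unknowns. The last corollary then gives a solution, and continuity extends the inequalities from a dense set.

For (i), take $\lambda\ge0$ and the inequalities $f+\lambda\cdot g\ge L$ at $y,y_0,y_1,\dots$. Finite parts are solvable by the corollary to Lemma 1, and the inequality at $y$ bounds $\lambda$. Statement (ii) follows from (i).

For (iii), replace the inequality at $y$ by $\sum\lambda_i\le N$. If a finite part is unsolvable, Lemma 1 gives $\theta_j,\gamma\ge0$ with
$$\sum_j\theta_jg_i(y_j)\le\gamma\quad(1\le i\le k),\qquad\sum_j\theta_j(L-f(y_j))>N\gamma.$$
After scaling to $\sum\theta_j=1$, the point $\sum\theta_jy_j$ contradicts the hypothesis.

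For (iv), the function $\max(f-L+\epsilon,g_1,\dots,g_k)$ is positive at every point of $S$. By (B) it is at least some $\delta>0$. Since $f$ is bounded, (iii) applies with $L-\epsilon$ in place of $L$ and $N$ large.

For (v), absorb $\lambda_i$ into $g_i$. The unknowns are the coefficients of the $h_i$, and the inequalities are $h_i(y)\le g_i(y)$ and $\sum_ih_i(y)\ge L-f(y)$ for $y\in\mathbb Q^n$. Those at $0$ bound the constant terms. Those at the signed unit vectors $\pm e_j$ then bound the slopes. An unsolvable finite part would give weights $W_{iy},V_y\ge0$ such that each $W_i$ has the same total mass and first moment as $V$, and
$$\sum_yV_yf(y)+\sum_{i,y}W_{iy}g_i(y)<L\sum_yV_y.$$
The mass must be positive, and the common barycenter contradicts the hypothesis.

For (vi), list the rational points $a_j$ and $b_j$ of the two sets. Take the system $c\cdot a_j\le\gamma\le c\cdot b_j$, $c\cdot(b_0-a_0)=1$. By Lemma 1, finite sets with disjoint convex hulls are strictly separated, so finite parts are solvable after scaling. The inequalities at $b_0$ and at $a_0\pm\delta e_j$, for a small rational $\delta$, together with the equation, bound $c$ and $\gamma$.

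For (vii), let $\phi$ be the functional. Take $c\cdot v_j=\phi(v_j)$, and $c\cdot y\le\|y\|$ for $y\in\mathbb Q^n$. The inequalities at $\pm e_j$ bound $c$. An unsolvable finite part would give $\theta_y\ge0$ such that $v=\sum\theta_yy$ lies in the span and $\phi(v)>\sum\theta_y\|y\|\ge\|v\|$.

For (viii), the function $p(x,y)=\sup\Phi(x,\cdot)-\inf\Phi(\cdot,y)$ is Lipschitz, convex and non-negative. Restrict $\Phi$ to fine grids. By Lemma 1 the resulting matrix game has optimal mixed strategies, and by Jensen's inequality $p$ is as small as we please at their barycenters. So $\inf p=0$, and a minimizer is a saddle point.

For the converses we derive (C) from each statement. Let $J_{i,s}=[a_{is},b_{is}]$, let $d_i$ be as in (1), and define
$$q_i(t,z)=\sup_{0\le\mu\le1}\big(\mu t-z\,d_i(\mu)\big).$$
This function is Lipschitz, convex and positively homogeneous. Since $d_i$ has infimum $0$ on $[0,1]$,
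$$q_i(t,z)\ge\min(t,0),\qquad q_i(0,1)=0.\tag{3}$$
For $\tau=2^{-s-1}$ we have $d_i\ge\tau\operatorname{dist}(\cdot,J_{i,s})$, so $q_i(\tau,1)\le\tau b_{is}$ and $q_i(-\tau,1)\le-\tau a_{is}$. Hence any number $\lambda_i$ with $\lambda_it\le q_i(t,1)$ for all $t$ lies in every $J_{i,s}$. For $t\in\mathbb R^k$ put $q(t,z)=\sum_iq_i(t_i,z)$. It suffices to find $\lambda$ with
$$\lambda\cdot t\le q(t,1)\qquad\text{for all }t\in\mathbb R^k.\tag{4}$$

For (i), (ii) and (iii), take $S=\mathbb R^{k+1}$, $f=q$, $g_i=-t_i$ and $L=0$. By (3) all the hypotheses hold, with $N=k$. Each statement gives a $\lambda$ for which $q(t,z)-\lambda\cdot t$ is bounded below. By homogeneity this function is non-negative, which gives (4).

For (iv), minimize $f(x,z)=-z$ on $[-1,1]^{k+1}$ under the single constraint
$$g_1(x,z)=\sum_{i,s}2^{-s-1}\max(0,\ a_{is}z-x_i,\ x_i-b_{is}z)\le0.$$
The origin is feasible. If (C) fails for these intervals, no feasible point has $z>0$, so $f\ge0$ on $T$. But $g_1$ takes arbitrarily small values with $z=1$, so $\inf(f+\lambda g_1)\le-1$ for every $\lambda\ge0$. This contradicts (iv).

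For (v), take $n=1$, $f(t)=k|t|$, $g_i(t)=q_i(t,1)$, unit multipliers and $L=0$. The numbers $h_i(0)$ are non-positive with non-negative sum, so they vanish. The slopes of the $h_i$ then satisfy (4).

For (vi), separate $\{(t,w)\mid w>q(t,1)\}$ from $\{(t,w)\mid w<-\sum|t_i|\}$. The hyperplane contains the origin, which is in both closures. It is not vertical, since the sets project onto $\mathbb R^k$. So it is a graph $w=\lambda\cdot t$, and (4) holds.

For (vii), use the norm
$$\|(t,z,w)\|=\max\{q(t,z)+w,\ q(-t,-z)-w,\ |t_1|,\dots,|t_k|,\ |z|\}.$$
By (3), it bounds the functional $w$ on the subspace $t=0$. An extension has the form $\lambda\cdot t+w$. Taking $z=1$ and $w$ large gives (4).

Finally, (viii) with $\Phi(x,y)=p(x)$ gives (B), and hence (C). Q.E.D.

**Corollary:** None of (i)–(viii) is provable in $\mathsf{RCA}_0$. None implies $\mathsf{WKL}$, and none implies $\mathsf I\Sigma^0_2$. For each fixed number of constraints, (i)–(iii) are provable in $\mathsf{RCA}_0$.

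**Proof:** Take a model of first-order $\Sigma_1$ induction in which $\Sigma_2$ induction fails. With its $\Delta_1$-definable sets it satisfies $\mathsf{RCA}_0$ and neither disjunct of (A). It also expands to a model of $\mathsf{RCA}_0+\mathsf{WKL}$ [17, IX.1–2]. The computable sets over the standard integers satisfy $\mathsf I\Sigma^0_2$ but not $\mathsf{WKL}$.

Statements (i)–(iii) use (B) only in dimension $k$. When $k$ is fixed, the induction in the proof of (B) is a finite case distinction. Q.E.D.

We turn to programs that violate Slater's condition. One classical remedy leaves the offending constraints in the domain and dualizes the rest (compare [2]). The example below uses Specker's device [19] of a monotone sequence.

**Theorem 3:** Over $\mathsf{RCA}_0$, the following is equivalent to $\mathsf{ACA}_0$. Suppose $S=\mathbb R^n$, $f\ge L$ on $T$, and some $y\in T$ has $g_i(y)<0$ for $i\le r$. Then there are $\lambda_1,\dots,\lambda_r\ge0$ with $f+\sum_{i\le r}\lambda_ig_i\ge L$ on $Z=\{x\mid g_i(x)\le0\text{ for }i>r\}$.

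**Proof:** In $\mathsf{ACA}_0$, every non-empty closed set in $\mathbb R^n$ has a dense sequence defined from its code by a fixed arithmetical formula (compare [6]). Indeed, by Heine–Borel, the assertion that the set meets a closed rational box is $\Pi^0_1$. For each box it meets, bisect repeatedly, always keeping the first sub-box that meets the set. The limit points are dense. So $Z$ is an admissible domain, and Theorem 2(i) applies to it.

Conversely, it suffices to show that every non-decreasing sequence of rationals $a_j\in[0,1]$ has a least upper bound [17, III.2.2]. On $\mathbb R^2$ take $f(t,z)=z$, $L=0$, $r=1$, $y=(1,1)$ and
$$g_1=-t,\qquad g_2=\sum_j2^{-j}\max(0,\ a_jt-2^{-j}-z).\tag{5}$$
The hypotheses hold, so there is a $\lambda$ with $z\ge\lambda t$ on $Z=\{g_2=0\}$. The point $-2^{-m}(1,a_m)$ lies in $Z$, so $\lambda\ge a_m$ for every $m$. If $b$ is any upper bound of the sequence, then $(1,b)\in Z$, so $\lambda\le b$. Q.E.D.

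The other remedy dualizes every constraint, using a sequence of multiplier vectors. Call a vector *lexicographically non-negative* if its first non-zero entry, when there is one, is positive. Call it *lexicographically positive* if it is also non-zero.

The next lemma forces each successive vector to encode one more jump. Its use of the first error in an enumeration comes from the true-stage method of computability theory [16]. We write $|u|=\sum|u_i|$.

**Lemma 2** ($\mathsf{ACA}_0$): For every set $X$ and every $D\ge1$ there are rational vectors $v_t\in[-1,1]^D$ and rationals $\rho_t\in(0,1]$, computable from $X$, with the following property. Let $P$ consist of those $u$ with $v_t\cdot u\ge\rho_t|u|$ for all large $t$. Suppose $(w_1\cdot u,\dots,w_r\cdot u)$ is lexicographically positive for every non-zero $u\in P$. Then the sequence $X,X',\dots,X^{(D-1)}$ exists and is computable from $X$ and $w_1,\dots,w_r$.

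**Proof:** Number the oracle machines so that those with odd index halt at once. For a set $Y$, let $Y'_t$ be the set of $j<t$ such that machine $j$ halts within $t$ steps, consulting $Y$ only below $t$.

Start from $v^1_t(Y)=1$ and $\rho^1_t=1$, and define recursively
$$\epsilon^d_0=\tfrac12,\qquad\epsilon^d_{p+1}=\tfrac18\,\epsilon^d_p\rho^d_p,\qquad\alpha^d(A)=\sum_{p\in A}\epsilon^d_p\,v^d_p(A)\in\mathbb R^d,$$
$$v^{d+1}_t(Y)=\big(1,\,-\alpha^d(Y'_t)\big),\qquad\rho^{d+1}_t=\epsilon^d_{t+2}.$$
All entries of these vectors lie in $[-1,1]$. The vector $v^d_t(Y)$ is rational, has first entry $1$, and depends only on $Y\cap[0,t)$. It is a primitive recursive function of $d$, $t$ and that finite set.

Let $P_d(Y)$ consist of those $u\in\mathbb R^d$ with $v^d_t(Y)\cdot u\ge\rho^d_t|u|$ for all large $t$. We take $v_t=v^D_t(X)$ and $\rho_t=\rho^D_t$, so that $P=P_D(X)$.

Fix $d$ and $Y$, and put $\alpha=\alpha^d(Y')$. We claim that
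$$y>\alpha\cdot u\ \Longrightarrow\ (y,u)\in P_{d+1}(Y),\tag{6}$$
$$u\in P_d(Y')\ \Longrightarrow\ (\alpha\cdot u,\,u)\in P_{d+1}(Y).\tag{7}$$

Let $p=p(t)$ be the least element of $Y'\setminus Y'_t$. Then $p(t)\to\infty$. Also $p\le t+1$, because $Y'$ contains the odd numbers. The sets $Y'$ and $Y'_t$ agree below $p$, so the earlier terms of the two series cancel and
$$\alpha-\alpha^d(Y'_t)=\epsilon^d_p\,v^d_p(Y')+\eta.$$
Each entry of $\eta$ has absolute value at most $2\sum_{l>p}\epsilon^d_l\le\frac27\epsilon^d_p\rho^d_p$. In particular $\alpha^d(Y'_t)\to\alpha$. Since $\rho^{d+1}_t\to0$, this proves (6).

If $u\in P_d(Y')$, then for large $t$
$$v^{d+1}_t(Y)\cdot(\alpha\cdot u,\,u)=\big(\alpha-\alpha^d(Y'_t)\big)\cdot u\ \ge\ \tfrac57\,\epsilon^d_p\rho^d_p\,|u|.$$
Now $\rho^{d+1}_t\le\epsilon^d_{p+1}=\frac18\epsilon^d_p\rho^d_p$ and $|(\alpha\cdot u,u)|\le2|u|$. This proves (7).

We show by induction on $j\le D-1$ that some machine with oracle $(X,w_1,\dots,w_r)$ computes a sequence of $j+1$ sets, beginning with $X$, each the jump of the one before. This assertion is arithmetical, so the induction is available in $\mathsf{ACA}_0$. It is trivial for $j=0$.

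Assume it for some $j<D-1$. Put $Y=X^{(j)}$ and $d=D-j-1$. Compose the maps
$$u\mapsto\big(\alpha^{D-i}(X^{(i)})\cdot u,\ u\big),\qquad i=j,j-1,\dots,1.$$
This gives an injective linear map $E:\mathbb R^{d+1}\to\mathbb R^D$, computable from the oracle. By (7), it takes $P_{d+1}(Y)$ into $P$.

The set $Y'$ exists by $\mathsf{ACA}_0$, and by (6), $P_{d+1}(Y)$ contains the open half-space $y>\alpha^d(Y')\cdot u$. So the functionals $w_l\circ E$ are not all zero, and the first non-zero one is non-negative on that half-space. It must be a positive multiple of $(1,-\alpha^d(Y'))$.

The oracle therefore computes the first entry of $\alpha^d(Y')$, which is $\sum_{p\in Y'}\epsilon^d_p$. Each $\epsilon^d_p$ is at least seven times the sum of the later ones, so $Y'$ can be read from this number one element at a time. This completes the induction. Q.E.D.

Our last theorem concerns lexicographic multipliers (see [13]) and the geometric core of the facial reduction of Borwein and Wolkowicz [4, 5].

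**Theorem 4:** The following, with (b) and (c) asserted for all $k$ and $n$, are equivalent over $\mathsf{RCA}_0$.

(a) $\mathsf{ACA}_0'$.

(b) If $S=\mathbb R^n$ and $f\ge L$ on $T$, there are $\lambda^1,\dots,\lambda^r,\lambda\ge0$ in $\mathbb R^k$, with $r\ge0$, such that
$$\big(\lambda^1\cdot g(x),\ \dots,\ \lambda^r\cdot g(x),\ f(x)+\lambda\cdot g(x)-L\big)$$
is lexicographically non-negative for every $x$.

(c) If $C\subseteq\mathbb R^n$ is closed and convex and $0\in C$, there are $w_1,\dots,w_r$, with $r\ge0$, having the following properties. Put $F_0=C$ and $F_j=\{x\in F_{j-1}\mid w_j\cdot x=0\}$. Then $w_j\cdot x\ge0$ on $F_{j-1}$, and $0$ is in the relative interior of $F_r$, in the sense that each $x\in F_r$ has $-\tau x\in F_r$ for some $\tau>0$.

**Proof:** Assume (a). Let $H$ be a continuous map from a Euclidean space to $\mathbb R^m$, let $Z$ be closed, and let $K=H(Z)$. We construct orthonormal vectors $w_1,w_2,\dots$, and write $V_j$ for the orthogonal complement of the first $j$.

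Given $w_1,\dots,w_j$, take a dense sequence $z_l$ in $Z\cap H^{-1}(V_j)$ as in the proof of Theorem 3. (If this set is empty, take no points.) Form the closed set of unit vectors $w\in V_j$ with $w\cdot H(z_l)\ge0$ for all $l$. If it is empty, stop. Otherwise let $w_{j+1}$ be the first term of its dense sequence.

One step is a fixed arithmetical operation, so it is computed uniformly from a fixed number of jumps. By (a) it can be repeated until it stops, with some $r\le m$. Each $w_j$ is non-negative on $K\cap V_{j-1}$.

At the last step, Heine–Borel gives finitely many points $H(z_l)\in K\cap V_r$ such that no non-zero $w\in V_r$ is non-negative on all of them. For $v\in V_r$, apply Lemma 1 to the unsolvable system $w\in V_r$, $w\cdot H(z_l)\ge0$, $w\cdot v\le-1$. It shows that
$$\text{every }v\in V_r\text{ is a non-negative combination of these }H(z_l).\tag{8}$$

For (c), take $Z=C$ and let $H$ be the identity. If $x\in F_r$, then (8) gives $-x=\sum\theta_lz_l$, and $-x/(1+\sum\theta_l)\in F_r$.

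For (b), take $Z=\mathbb R^n\times\mathbb R^{k+1}_+$ and $H(x,v)=(f(x)-L,\,g(x))+v$, with coordinates numbered $0,\dots,k$. By convexity and the hypothesis on $f$, the vector $-e_0$ is not a non-negative combination of points of $K$. By (8), some $w_j$ has a non-zero entry in position $0$. Form the matrix whose rows are $w_1,w_2,\dots$, ending with the first such vector.

This matrix maps $K$ to lexicographically non-negative vectors. For $x\in T$, the set $K$ contains $(f(x)-L)e_0+\tau e_i$ for all $i$ and all $\tau\ge0$. Hence every column is lexicographically non-negative. Add to each row in turn a large multiple of its already modified predecessor. This makes all entries non-negative and changes no lexicographic sign. Scaling the last row so that its entry in position $0$ is $1$ gives (b).

Conversely, assume (b) or (c). We first obtain $\mathsf{ACA}_0$ from example (5). It is enough to find a $\lambda$ with $z\ge\lambda t$ on $Z=\{g_2=0\}$.

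Under (b), evaluation at $(1,1)$ shows that every $\lambda^j_1$ is zero. So the first $r$ entries vanish on $Z$, and the last gives the inequality.

Under (c), take $C=Z$. Since $(0,1)\in Z$ and $(0,-\tau)\notin Z$ for $\tau>0$, some $w_j$ is non-zero. The first such is non-negative on $Z$. As $(\pm1,1)\in Z$, it is a positive multiple of a functional $z-\lambda t$.

We may therefore use Lemma 2. Given $X$ and $D$, take $v_t,\rho_t,P$ from that lemma and put
$$B=\{(u,z)\in\mathbb R^D\times\mathbb R\mid v_t\cdot u+2^{-t}\rho_tz\ge-4^{-t}\rho_t\text{ for all }t\}.$$
Let $u\in P$ be non-zero. For any $z$, the left side is non-negative for all large $t$, so
$$\tau(u,z)\in B\quad\text{for all small }\tau>0.\tag{9}$$
On the other hand, $(-\tau u,0)\notin B$ for every $\tau>0$, since membership would force $\tau|u|\le4^{-t}$ for all large $t$.

Under (c), take $C=\{u\mid(u,0)\in B\}$. For non-zero $u\in P$, the vector $(w_j\cdot u)$ is lexicographically non-negative by (9). If it were zero, a positive multiple of $u$ would lie in $F_r$, and so would a negative multiple. We have just excluded this. So Lemma 2 applies.

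Under (b), take $f(u,z)=z$ and $L=0$, with the constraints
$$u_i\le0\quad(1\le i\le D),\qquad-\sum_iu_i\le0,$$
$$\sum_t2^{-t}\max\big(0,\ -4^{-t}\rho_t-v_t\cdot u-2^{-t}\rho_tz\big)\le0.\tag{10}$$
The feasible set is $\{(0,z)\mid z\ge0\}$, so (b) applies. On $B$ the last constraint function vanishes, and the vector in (b) takes the form
$$(w_1\cdot u,\ \dots,\ w_r\cdot u,\ z+\mu\cdot u),$$
where the $w_j$ and $\mu$ are computable from the multipliers. For non-zero $u\in P$, it is lexicographically non-negative for every $z$, by (9). Taking $z$ very negative shows that $(w_j\cdot u)$ is lexicographically positive. So Lemma 2 applies again.

In either case the sequence $X,\dots,X^{(D-1)}$ exists. Since $X$ and $D$ are arbitrary, (a) holds. Q.E.D.

The construction also gives a result that mentions no axioms.

**Corollary:** If $C\subseteq\mathbb R^d$ in (c) has a computable code, the vectors $w_j$ can be chosen computable from $\emptyset^{(d-1)}$. For some $C$ defined by a computable sequence of rational linear inequalities, every choice computes $\emptyset^{(d-1)}$. For each $m$ there is a program with computable Lipschitz data, $m+2$ variables and $m+3$ constraints for which every system of multipliers in (b) computes $\emptyset^{(m)}$.

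**Proof:** The lower bounds are the examples just given, with $X=\emptyset$, taking $D=d$ for (c) and $D=m+1$ in (10).

For the upper bound, suppose $w_1,\dots,w_j$ are computable from $\emptyset^{(j)}$. The bisection in Theorem 3 makes a dense sequence $z_l$ in $F_j$ computable from $\emptyset^{(j+1)}$. If the system $w\in V_j$, $w\cdot z_l\ge0$ has a non-zero solution, it has one on some facet of $[-1,1]^d$. The sets computable from $\emptyset^{(j+1)}$ satisfy $\mathsf{RCA}_0+\mathsf I\Sigma^0_2$. So Lemma 1 and the corollary to Theorem 1 give a solution on that facet among them. A $d$-th vector, if needed, spans the orthogonal complement of the others and can be computed from them. Q.E.D.

Theorems 2 and 3 together show that it matters whether a domain is given by a dense sequence or by inequalities. Theorem 4(b) does not depend on that choice, since its domain is $\mathbb R^n$. All our examples are built from infinitely many linear pieces, and we claim no lower bounds for semidefinite or other semialgebraic programs.
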